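# An elementary proof of consistency for the Lipschitz maximum likelihood density estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on $\mathbb R^d$ that vanishes outside an unknown compact convex set and is Lipschitz on that set, with a known constant. Carando, Fraiman and Groisman showed that the maximum likelihood estimate for this model (from at least $d+1$ observations) exists, is unique and is a maximum of cones. They also showed that it converges to $f$ almost surely, uniformly on compact subsets of the interior of the set. We give a short proof of their theorem. One first-order inequality in $\mathbb R^n$ yields uniqueness and, with the strong law of large numbers on the cells of a finite partition, consistency. The proof uses no compactness in a function space and no general consistency theorem. It also gives convergence in $L^1$, and it applies when the convex set is closed but unbounded.

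*AMS Subject Classification.* Primary 62G07; Secondary 62G20.

*Key words and phrases.* Density estimation, maximum likelihood, Lipschitz densities.

## 1. Introduction

Over the class of all densities the likelihood of a sample is unbounded. A shape restriction can remove this difficulty, as Grenander (1956) found for decreasing densities. Carando, Fraiman and Groisman (preprint; CFG below) studied densities that are Lipschitz, with a known constant, on an unknown compact convex set. They called the resulting maximizer the *cone estimate*, and their main theorem describes its shape and establishes its strong consistency.

Their proof of consistency goes through a theorem of Huber (1967). They extend the estimate to the unknown support and renormalize it, so that it lies in a fixed compact class of functions. They then show that this auxiliary statistic is asymptotically equivalent to the estimate and nearly maximizes the likelihood, and they verify Huber's four conditions. This is the only proof of the theorem that we know. (We have not seen the text of the related article Carando, Fraiman and Groisman (2009); our comparisons refer to the preprint.)

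Other general approaches need comparable machinery. Those of Wald (1949) and Pfanzagl (1988), streamlined by Chen (2017), cover a compact parameter space by finitely many neighborhoods. Van de Geer (1993) uses entropy conditions and uniform laws of large numbers. Royset and Wets (2020), whose results include Lipschitz classes on a fixed domain, use hypo-convergence and a law of large numbers for semicontinuous functions.

Our proof rests on the inequality

$$\frac1n\sum_{i=1}^n\frac{f(X_i)}{\hat f_n(X_i)}\le 1,$$

where $\hat f_n$ is the estimate. The terms are nonnegative, so observations outside a fixed compact set can simply be dropped. On a small cell of that set, $\hat f_n$ is constant up to a small error and can be taken out of the sum. What remains does not involve the estimate, and the ordinary strong law applies to it. We therefore need no auxiliary statistic, no upper bound on $\hat f_n$, no subsequences and no integrability of logarithms.

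Several ingredients are borrowed. The first-order inequality is standard for convex models (Lindsay (1983)). Its use for consistency goes back to Jewell (1982). The closest argument to ours is that of Groeneboom, Jongbloed and Wellner (2001) for convex densities. They extract a limit $g$ of the estimates by Helly's theorem and identify it from $\int f^2/g\le1$. We obtain an approximate form of that inequality for the estimate itself, by a one-sided version of the familiar bracketing device, so no limit has to be extracted. Comparing a Lipschitz function with the cones beneath it is the idea of CFG, and the formula is that of McShane (1934). Leaving the heights of the cones free of pairwise constraints parallels the treatment of log-concave densities by Cule, Samworth and Stewart (2010).

Section 2 contains the proof, followed by the variant for a known compact support. We write $\mu$ for Lebesgue measure, $\mathcal C_n$ for the convex hull of $X_1,\dots,X_n$, and

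$$L(g)=\frac1n\sum_{i=1}^n\log g(X_i),\qquad I(g)=\int_{\mathbb R^d}g\,d\mu .$$

## 2. The cone estimate

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with density $f$. Multiplying the data by $C^{1/(d+1)}$ turns a Lipschitz constant $C$ into $1$, so we assume the following.

**H1** The density $f$ vanishes outside a closed convex set $S$ and is $1$-Lipschitz on $S$.

CFG assume in addition that $S$ is bounded. Let $\mathcal F$ be the class of densities $g$ that vanish outside some compact convex set $D_g$ and are $1$-Lipschitz on $D_g$. Such a density may jump at the boundary of $D_g$ and may have zeros in $D_g$ (see the Remark after the proof).

**Theorem 2.1.** *Under H1, the following hold with probability one.*

(i) *For every $n\ge d+1$, $L$ has exactly one maximizer $\hat f_n$ in $\mathcal F$. It vanishes outside $\mathcal C_n$, and*

$$\hat f_n(x)=\max_{1\le i\le n}\big(\hat f_n(X_i)-\|x-X_i\|\big)^+,\qquad x\in\mathcal C_n. \tag{2.1}$$

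(ii) *$\|\hat f_n-f\|_{L^1}\to0$, and $\sup_K|\hat f_n-f|\to0$ for every compact subset $K$ of the interior $S^\circ$.*

*Proof.* Almost surely, all the $X_i$ lie in $S$ and the simplex $\mathcal C_{d+1}$ has positive volume.

**Existence, uniqueness and shape.** For $y\in[0,\infty)^n$ put

$$g_y(x)=\max_{i}\big(y_i-\|x-X_i\|\big)^+\,\mathbf 1_{\mathcal C_n}(x),\qquad \mathcal Y=\{y\in[0,\infty)^n:\ I(g_y)\le1\}.$$

Each $g_y$ is $1$-Lipschitz on $\mathcal C_n$, and $g_y(X_i)\ge y_i$. The map $y\mapsto I(g_y)$ is convex and continuous, vanishes at $0$, and is at least $\mu(\mathcal C_n)(\max_i y_i-\operatorname{diam}\mathcal C_n)$. So $\mathcal Y$ is convex and compact, and it contains vectors with positive coordinates.

Let $\hat y$ maximize $\prod_i y_i$ on $\mathcal Y$. Then every $\hat y_i$ is positive. Also $I(g_{\hat y})=1$, since otherwise we could enlarge $\hat y$. Thus $\hat f_n:=g_{\hat y}$ belongs to $\mathcal F$.

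Let $g$ be any density that is $1$-Lipschitz on $\mathcal C_n$, and put $y_i=g(X_i)$. Then $g_y\le g$, so $y\in\mathcal Y$. The function $t\mapsto\sum_i\log(\hat y_i+t(y_i-\hat y_i))$ on $[0,1)$ is therefore largest at $t=0$. Its derivative there is nonpositive, that is,

$$\frac1n\sum_{i=1}^n\frac{g(X_i)}{\hat y_i}\le1. \tag{2.2}$$

Take $g=\hat f_n$. Since $\hat f_n(X_i)\ge\hat y_i$, (2.2) forces $\hat f_n(X_i)=\hat y_i$ for all $i$. This proves (2.1).

If $g\in\mathcal F$ and $L(g)>-\infty$, then $D_g\supset\mathcal C_n$, so (2.2) applies. As $\log s\le s-1$, with equality only at $s=1$, we get $L(g)\le L(\hat f_n)$, with equality only if $y=\hat y$. In that case $g\ge g_{\hat y}=\hat f_n$, so these two densities agree almost everywhere. They agree everywhere, because their difference is continuous on $\mathcal C_n$ and on $D_g\setminus\mathcal C_n$, and each of these sets lies in the closure of its interior.

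**Consistency in $L^1$.** The set $U=\{x\in S^\circ:f(x)>0\}$ is open. It has probability one, because the boundary of a convex set is Lebesgue null. Almost surely the sample is dense in $U$. Each point of $U$ is interior to a simplex with vertices in $U$, and remains so when the vertices are moved to close enough sample points. Hence the increasing open sets $\mathcal C_n^\circ$ cover $U$, and

$$\text{every compact subset of $U$ lies in $\mathcal C_n$ for all large $n$.} \tag{2.3}$$

Fix $\varepsilon\in(0,1)$ and a compact set $W\subset U$ with $\int_Wf\ge1-\varepsilon$. Put $\delta=\varepsilon/\mu(W)$, and split $W$ into finitely many nonempty Borel cells of diameter at most $\delta$. By (2.3) and the strong law, almost surely for all large $n$ we have $W\subset\mathcal C_n$ and

$$\int_Af^2\le\frac{1+\varepsilon}{n}\sum_{i\le n:\,X_i\in A}f(X_i)\qquad\text{for every cell }A.$$

Let $h=\hat f_n+\delta$. On a cell $A$, the Lipschitz condition gives $\hat f_n\le\inf_Ah$. Therefore

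$$\int_A\frac{f^2}{h}\le\frac1{\inf_Ah}\int_Af^2\le\frac{1+\varepsilon}{n}\sum_{i\le n:\,X_i\in A}\frac{f(X_i)}{\hat f_n(X_i)} .$$

Summing over the cells and using (2.2) with $g=f$, we get $\int_Wf^2/h\le1+\varepsilon$. Also $\int_Wh\le1+\varepsilon$, so

$$\int_W\frac{(f-h)^2}{h}=\int_W\frac{f^2}{h}-2\int_Wf+\int_Wh\le4\varepsilon .$$

By the Cauchy–Schwarz inequality, $\int_W|f-h|\le\sqrt{4\varepsilon(1+\varepsilon)}\le3\sqrt\varepsilon$. Since $f$ and $\hat f_n$ are densities,

$$\tfrac12\|\hat f_n-f\|_{L^1}=\int(f-\hat f_n)^+\le\int_{W^c}f+\int_W|f-h|+\delta\mu(W)\le2\varepsilon+3\sqrt\varepsilon .$$

Letting $\varepsilon\to0$ along a sequence gives $\|\hat f_n-f\|_{L^1}\to0$ almost surely.

**Uniform consistency.** Let $K\subset S^\circ$ be compact, let $R=\operatorname{diam}(K\cup\mathcal C_{d+1})$, and fix $t\in(0,1)$. For $x\in K\cap\mathcal C_n$, the simplex $(1-t)x+t\,\mathcal C_{d+1}$ lies in $\mathcal C_n$ and within distance $tR$ of $x$. Averaging $|\hat f_n-f|$, which is $2$-Lipschitz on $\mathcal C_n$, over this simplex gives

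$$|\hat f_n(x)-f(x)|\le2tR+\frac{\|\hat f_n-f\|_{L^1}}{t^d\,\mu(\mathcal C_{d+1})}. \tag{2.4}$$

On $K\setminus\mathcal C_n$ the error equals $f$. There it is less than $t$ for large $n$, by (2.3) applied to $K\cap\{f\ge t\}$. Let $n\to\infty$ and then $t\to0$. $\square$

When $S$ is compact, (2.4) holds for all $x\in\mathcal C_n$ with $R=\operatorname{diam}S$. In that case the convergence is uniform on the whole convex hull: $\sup_{\mathcal C_n}|\hat f_n-f|\to0$ almost surely.

**Remark.** Two conventions that CFG leave implicit are necessary for (i).

First, $n$ must be at least $d+1$. Otherwise, uniform densities on thin convex neighborhoods of $\mathcal C_n$ make $L$ unbounded.

Second, one cannot require $D_g$ to be the closure of $\{g>0\}$. That narrower class contains the proper mixtures of $\hat f_n$ with the uniform density on $\mathcal C_n$. So $L$ has the same supremum on it, and its only possible maximizer is $\hat f_n$. Now take $d=1$, $n=2$ and $X_2-X_1>2$, an event of positive probability if $f$ is uniform on $[0,3]$. Near $(1,1)$ we have $I(g_y)=(y_1^2+y_2^2)/2$, so $\hat y=(1,1)$ by concavity. Then $\hat f_2$ vanishes on $[X_1+1,X_2-1]$, and the narrower class has no maximizer.

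As CFG observed, convexity can be dropped when the support is known. The same proof covers this case.

**Theorem 2.2.** *Let the support $S$ of $f$ be a known compact set, and let $f$ vanish outside $S$ and be $1$-Lipschitz on $S$. Almost surely, for every $n\ge1$, $L$ has exactly one maximizer $\hat f_n$ among the densities that vanish outside $S$ and are $1$-Lipschitz on $S$. It is given by the formula in (2.1) for $x\in S$, and $\sup_S|\hat f_n-f|\to0$.*

*Proof.* Every ball centered in $S$ meets $S$ in a set of positive measure. Hence continuous functions on $S$ that agree almost everywhere are equal, and the first part of the preceding proof applies with $S$ in place of $\mathcal C_n$ and $D_g$. The $L^1$ argument applies with $W=S$, and (2.3) is not needed.

Finally, cover $S$ by finitely many balls $B$ of radius $r$ centered in $S$. Averaging over $B\cap S$ gives

$$\sup_{B\cap S}|\hat f_n-f|\le4r+\frac{\|\hat f_n-f\|_{L^1}}{\mu(B\cap S)}.$$

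Let $n\to\infty$ and then $r\to0$. $\square$

### 2.1. Computing the heights

The proof identifies $(\hat f_n(X_1),\dots,\hat f_n(X_n))$ as the solution of

$$\text{maximize }\ \sum_{i=1}^n\log y_i\quad\text{subject to}\quad y_i>0,\quad I(g_y)\le1 .$$

Apart from positivity, this program has a single convex constraint. The formulation of CFG imposes $I(g_y)=1$ and the pairwise conditions $|y_i-y_j|\le\|X_i-X_j\|$. These hold automatically at the optimum, because $\hat y_i=\hat f_n(X_i)$ and $\hat f_n\in\mathcal F$.

## References

Carando, D., Fraiman, R. and Groisman, P. A tailor-made nonparametric density estimate. Preprint.

Carando, D., Fraiman, R. and Groisman, P. (2009) Nonparametric likelihood based estimation for a multivariate Lipschitz density. *J. Multivariate Anal.*, 100, 981–992.

Chen, J. (2017) Consistency of the MLE under mixture models. *Statist. Sci.*, 32, 47–63. arXiv:1607.01251.

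Cule, M., Samworth, R. and Stewart, M. (2010) Maximum likelihood estimation of a multi-dimensional log-concave density. *J. R. Stat. Soc. Ser. B*, 72, 545–607.

Grenander, U. (1956) On the theory of mortality measurement. II. *Skand. Aktuarietidskr.*, 39, 125–153.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001) Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.*, 29, 1653–1698.

Huber, P. J. (1967) The behavior of maximum likelihood estimates under nonstandard conditions. In *Proc. Fifth Berkeley Sympos. Math. Statist. and Probability, Vol. I*, 221–233.

Jewell, N. P. (1982) Mixtures of exponential distributions. *Ann. Statist.*, 10, 479–484.

Lindsay, B. G. (1983) The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11, 86–94.

McShane, E. J. (1934) Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 837–842.

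Pfanzagl, J. (1988) Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference*, 19, 137–158.

Royset, J. O. and Wets, R. J-B (2020) Variational analysis of constrained M-estimators. *Ann. Statist.*, 48, 2759–2790.

van de Geer, S. (1993) Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.*, 21, 14–44.

Wald, A. (1949) Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statistics*, 20, 595–601.
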